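\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Beyond the Degreewise Benchmark:\\ Minimax Recovery of Circulation from Finitely Many Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One marginal of a diffusion hides the solenoidal part of its drift, but several marginals of an autonomous system can expose it. For this component, Nguyen and Malysheva obtained the lower rate $(nK)^{-2s/(2s+m+1)}$ in a tangent experiment with $K$ snapshots of size $n$, Hermite--Sobolev smoothness $s$ and dimension $m$. Their bound rests on unproved spectral assumptions and is matched only in a surrogate model. We determine minimax rates in the tangent experiment itself, with the same class, loss and unrestricted gradient nuisance, under explicit matrix conditions on the Gaussian reference. For a generic expanding reference anchored at its first slice, the rate is $(nK)^{-4s/(4s+m+4)}$ when $m\ge3$ and $(\log(nK)/nK)^{2s/(2s+3)}$ when $m=2$. It is attained with $2m+3$ suitably placed snapshots, and on every sufficiently fine equispaced grid. Anchored at its last slice, the same system has rate $(\log n)^{-2s}$ at fixed $K$. None of these is the benchmark rate. The key estimate bounds the drift by finitely many snapshots without access to their time derivatives. For the nonlinear sampled experiment we prove that compactly supported $\beta$-H\"older drift perturbations satisfying a rank condition have minimax rate $(nK)^{-2\beta/(2\beta+m+4)}$, with no discretization floor at a sufficiently large fixed $K$.
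\end{abstract}

\section{Introduction}\label{sec:intro}

Destructive measurements, such as single-cell sequencing, record where a population is at several times without recording how its members moved. Let the state follow the autonomous equation
\begin{equation}\label{eq:sde}
 dZ_t=F(Z_t)\,dt+\sqrt{2D}\,dW_t,\qquad Z_t\in\R^m,\quad m\ge2,\quad 0\le t\le T,
\end{equation}
with a known constant matrix $D\succ0$. At each of $K$ times we receive $n$ independent draws from the marginal $\rho_t$. The Fokker--Planck equation at time $t$ sees $F$ only through $\A_{\rho_t}F$, where $\A_\rho F:=\rho^{-1}\nabla\!\cdot(\rho F)$. Circulation, meaning a field $h$ with $\A_\rho h=0$, must therefore be recovered from changes in $\rho_t$.

\citet{nm2026} studied this problem around a Gaussian reference. They showed that $m$ generic shapes remove all polynomial ambiguity if $\partial_t\rho_t$ is known along with $\rho_t$ (their Thm.~8). For snapshots alone they introduced a tangent experiment and derived the lower rate $(nK)^{-2s/(2s+m+1)}$ from two assumptions on its information operator. A third assumption gives a matching upper rate in a block-diagonal surrogate (their Thm.~12). They left open the assumptions, an upper bound in the tangent experiment, and the passage to sampled data (their Rem.~13). We obtain the following results without spectral assumptions.

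\begin{enumerate}
\item \textbf{Stability from snapshots alone} (\S\ref{sec:ident}).
For a generic expanding reference, $2m+2$ suitably placed tangent snapshots stably determine every square-integrable perturbation of the drift (Thm.~\ref{thm:stable}).

\item \textbf{Sharp tangent rates, and their dependence on the anchor} (\S\ref{sec:rates}).
We prove a lower bound for every centered Gaussian reference and every design. A linear estimator attains it when the informative slices are wider than the anchor slice that defines the loss (Thm.~\ref{thm:rate}). With too few wide slices, recovery is only logarithmic (Thm.~\ref{thm:log}).

\item \textbf{The nonlinear sampled experiment} (\S\ref{sec:sampled}).
For compactly supported perturbations, not assumed small, we prove matching upper and lower bounds under a rank condition on the true marginals (Thm.~\ref{thm:sampled}).
\end{enumerate}

\textbf{Positioning.}
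The rotational ambiguity of snapshots was pointed out by \citet{weinreb2018}. \citet{lavenant2024} avoid it by assuming gradient drift, and \citet{guan2024} analyze it for linear equations. \citet{bgy2026} identify a field on a compact manifold from its weighted divergences against finitely many generic densities, which for a diffusion requires time derivatives. \citet{yuli2026} identify drift and diffusion from the whole marginal path for a comeager set of initial laws, and leave recovery from samples open. Our rank condition in \S\ref{sec:sampled} is a quantitative first-order version of theirs. Similar conditions appear for elliptic equations in \citet{bal2013}.

The available rates concern other targets. \citet{bonalli2023} and \citet{yao2025} bound the error in the marginals. \citet{yi2026} find the minimax rate for the time-dependent gradient velocity, which carries no circulation; their rate has a grid term, and also has a logarithm in dimension two. Two of our devices are classical. Treating the unobserved time derivative as a lower-order term comes from parabolic problems with final-time data \citep{isakov1991}, and estimating through representers of linear functionals is the method of \citet{louis1990}.

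\section{What finitely many snapshots determine}\label{sec:ident}

We first fix the experiment and then state the stability estimate behind the tangent upper bounds. Proofs are in Apps.~\ref{app:gauss} and~\ref{app:ident}.

\subsection{The tangent snapshot experiment}

The reference has an affine drift $\bar F$ with linear part $A$, and a nondegenerate Gaussian initial law. Its marginals are $\bar\rho_t=\mathcal N(\mu_t,\Sigma_t)$, with $\dot\Sigma_t=A\Sigma_t+\Sigma_tA^\top+2D$. Fix an anchor time $t_\star\in(0,T]$ and use coordinates in which $\rho_\star:=\bar\rho_{t_\star}=\mathcal N(0,I)$. We allow a general $D$ because this change of coordinates need not preserve isotropic noise.

The reference is \emph{centered} if $\mu_t\equiv0$; this is the common-mean case of \citet{nm2026}. It is \emph{expanding} if $\dot\Sigma_0\succ0$, in which case $\dot\Sigma_t=e^{tA}\dot\Sigma_0e^{tA^\top}\succ0$ for all $t$. Any sufficiently concentrated initial law is expanding. Write $\A_t:=\A_{\bar\rho_t}$, $\A_\star:=\A_{t_\star}$ and $\Xi_t:=\Sigma_t^{-1}-I$.

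Perturbing the drift in the direction $g$ changes $\bar\rho_t$ at first order by $\bar\rho_tu_t$, where
\begin{equation}\label{eq:tangent}
 \partial_tu_t=\mathcal L_tu_t-\A_tg,\qquad u_0=0,\qquad
 \mathcal L_tu:=\tr(D\nabla^2u)+(2D\nabla\log\bar\rho_t-\bar F)\cdot\nabla u .
\end{equation}
For polynomial $g$ this is a finite-dimensional linear equation. The map $g\mapsto u_t\in L^2(\bar\rho_t)$ extends continuously to $\mathcal D:=L^2(\rho_\star+\int_0^T\bar\rho_t\,dt;\R^m)$. Given a design $0<t_1<\dots<t_K\le T$, one observes
\begin{equation}\label{eq:exp}
 Y_k=u_{t_k}+n^{-1/2}\xi_k,\qquad k=1,\dots,K,
\end{equation}
where the $\xi_k$ are independent Gaussian white noises on $L^2(\bar\rho_{t_k})$. This is the whitened experiment of \citet{nm2026} with every polynomial moment retained. Our lower bounds also hold if fewer statistics are kept.

Let $h$ be the component of $g$ orthogonal to gradients in $L^2(\rho_\star)$. Expand $h=\sum_{q\ge2}h_q$, where the entries of $h_q$ lie in the Hermite chaos of degree $q-1$. For $s,R>0$, the ball $\mathcal F^s_m(R)$ is defined by $\sum_q(1+q)^{2s}\|h_q\|^2_{L^2(\rho_\star)}\le R^2$; it corresponds to $2s$ derivatives. The minimax risk is
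\[
 \mathfrak R:=\inf_{\widehat h}\ \sup_{g\in\mathcal D:\ h\in\mathcal F_m^s(R)}\E_g\|\widehat h-h\|^2_{L^2(\rho_\star)} .
\]
The gradient part $g-h$ is subject to no bound.

Put $N:=nK$. For $\nu>0$, a design \emph{$\nu$-covers} a family of intervals if each interval contains at least $\nu K$ of its times. Rate statements are for large $N$. Constants may depend on the reference, the anchor, the class and $\nu$, but not on $n$ or, unless stated, on the design.

\subsection{Shape change gives stability without time derivatives}

Call a tuple $(M_1,\dots,M_r)$ of symmetric matrices \emph{rich} if $M_1z,\dots,M_rz$ span $\C^m$ for every nonzero $z\in\C^m$. Call a centered reference \emph{$r$-rich} if $(\partial_t\Xi_t,\dots,\partial_t^r\Xi_t)$ is rich at some $t\in[0,T]$.

\begin{proposition}[Generic richness]\label{prop:generic}
For an $r$-rich reference, the tuple is rich at all but finitely many $t\in[0,T]$. For each $D$, every centered reference whose pair $(A,\Sigma_0)$, before whitening, lies outside a proper algebraic set is $(2m-1)$-rich.
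\end{proposition}

Call $t_\circ\in(0,T)$ \emph{admissible} if $\dot\Sigma_{t_\circ}+D\succ0$. For an expanding reference every time is admissible. For a Gaussian density $\omega$ and $a\in\R$, put $\|f\|_{a,\omega}^2:=\sum_q(1+q)^a\|f_q\|^2_{L^2(\omega)}$, where $f_q$ is the component of $f$ in the $q$-th chaos of $\omega$.

\begin{theorem}[Snapshot stability]\label{thm:stable}
Let the reference be $r$-rich and $t_\circ$ admissible. Let $\omega=\mathcal N(0,\Omega)$ with $\Omega=(1-\eta)\Sigma_{t_\circ}$ and $\eta>0$ sufficiently small. Every neighborhood of $t_\circ$ contains disjoint compact intervals $I_0,\dots,I_{r+2}$ of positive length with the following property. For all $\tau_l\in I_l$, the divided differences $M_j:=\Xi[\tau_1,\dots,\tau_{j+1}]$, $1\le j\le r$, lie in a fixed compact set of rich tuples, and every $g\in\mathcal D$ satisfies
\begin{equation}\label{eq:stable}
 \sum_{j=1}^r\|g\cdot M_jx\|_{-2,\omega}+\|\A_\star g\|_{-4,\omega}
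 \le C\max_{0\le l\le r+2}\|u_{\tau_l}\|_{L^2(\bar\rho_{\tau_l})} .
\end{equation}
In particular, $g\mapsto(u_{\tau_0},\dots,u_{\tau_{r+2}})$ is injective on $\mathcal D$.
\end{theorem}

Generically, $r+3=2m+2$ snapshots are used. For these designs, injectivity proves the faithfulness condition left open by \citet{nm2026}. The proof replaces $\partial_tu$ by a finite difference. Because $g$ does not depend on time, the resulting error is a small multiple of the quantity being bounded, and it can be absorbed at a fixed mesh size.

\section{Tangent statistical limits}\label{sec:rates}

Estimate \eqref{eq:stable} loses two derivatives, degenerates at $x=0$, and uses the weight $\omega$ in place of $\rho_\star$. Each of these features affects the rate. Proofs are in Apps.~\ref{app:upper} and~\ref{app:lower}.

\subsection{A narrow anchor gives a polynomial rate}

Define
\[
 \mathfrak r(N):=\begin{cases}N^{-4s/(4s+m+4)},&m\ge3,\\[2pt](\log N/N)^{2s/(2s+3)},&m=2.\end{cases}
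\]

\begin{theorem}[Minimax tangent rate]\label{thm:rate}
Let $s,R>0$.
\begin{enumerate}
\item[(i)] For every centered reference and every design, $\mathfrak R\gtrsim\mathfrak r(nK)$.
\item[(ii)] Suppose the reference is $r$-rich and has an admissible time with $\Sigma_{t_\circ}\succ I$. Take the intervals of Thm.~\ref{thm:stable}, with $\eta$ so small that $\Omega\succ I$. For every design that $\nu$-covers them,
\[
 \mathfrak R\asymp\mathfrak r(nK),
\]
and a linear estimator attains this rate.
\end{enumerate}
\end{theorem}

The design condition holds, with $\nu$ independent of $K$, for all sufficiently fine equispaced grids on a fixed interval around $t_\circ$. Thus $K$ may stay bounded or grow at any speed relative to $n$.

\begin{remark}[Comparison with the degreewise benchmark]
For $m\ge3$ we have $4s/(4s+m+4)>2s/(2s+m+1)$, so the estimator in (ii) converges faster than the conditional lower bound of \citet{nm2026}. Their block-comparability and information-scale assumptions therefore cannot both hold in the setting of (ii). For $m=2$, part (i) removes both assumptions and strengthens their bound by a logarithmic factor.
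\end{remark}

\subsection{A wide anchor gives a logarithmic rate}

A comparison of widths is needed for a polynomial rate, even when the tangent map is injective.

\begin{theorem}[Logarithmic recovery]\label{thm:log}
Let $s,R>0$.
\begin{enumerate}
\item[(i)] Let the reference be centered and expanding. Fix a design that contains $t_\star$ and has at most $m-1$ times in $[t_\star,T]$. Then $\mathfrak R\gtrsim(\log n)^{-2s}$, with a constant depending on the design.
\item[(ii)] If $I$ is replaced by $I/2$ in both hypotheses of Thm.~\ref{thm:rate}(ii), then $\mathfrak R\lesssim(\log(nK))^{-2s}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[One system, two rates]\label{cor:two}
Take a generic centered expanding reference and an interval $[a,b]\subset(0,T]$. Fix a sufficiently fine equispaced design with $t_1=a$ and $t_K=b$. As $n\to\infty$,
\[
 \mathfrak R\asymp\mathfrak r(n)\quad\text{if }t_\star=t_1,
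 \qquad\qquad
 \mathfrak R\asymp(\log n)^{-2s}\quad\text{if }t_\star=t_K .
\]
Each rate also holds for some design with $K=2m+3$ times, the anchor included.
\end{corollary}

Indeed, in the first case every $t_\circ\in(a,b)$ has $\Sigma_{t_\circ}\succ I$. In the second, every $t_\circ<b$ near $b$ has $\Sigma_{t_\circ}\succ I/2$. For the last assertion, use the anchor and one time from each interval of Thm.~\ref{thm:stable}.

The anchor determines both the class and the loss. When it is wide, the loss charges errors in tails that too few slices reach.

\section{Estimation from sampled snapshots}\label{sec:sampled}

We now remove the linearization. Let $\rho^g_t$ be the marginal of \eqref{eq:sde} with drift $\bar F+g$ and initial law $\bar\rho_0$. We observe $n$ draws from each $\rho^g_{t_k}$, all independent. The reference need not be centered.

Fix a compact set $\mathcal O$ with nonempty interior, a noninteger $\beta>1$, and an interval $J=[a,b]\subset(0,T]$. Let $\mathcal G$ be the set of fields supported in $\mathcal O$ with $\|g\|_{C^\beta(\R^m)}\le R$. With $V^g_t:=(\rho^g_t,\nabla\rho^g_t)\in\R^{1+m}$, define
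\[
 \kappa(g):=\min_{x\in\mathcal O}\lambda_{\min}\Bigl(\frac1{|J|}\int_JV_t^g(x)V_t^g(x)^\top dt\Bigr),
 \qquad \mathcal G_\kappa:=\{g\in\mathcal G:\kappa(g)\ge\kappa\}.
\]
For example, $\kappa(0)>0$ if the reference is $r$-rich and $0\notin\mathcal O$. Indeed, a null vector $(\alpha,e)$ at $x$ makes $e^\top\Sigma_t^{-1}x=\alpha$ constant on $J$. Differentiating at a rich time gives $e=0$, and then $\alpha=0$.

Split $J$ into $L$ equal bins. A subscript $[l]$ denotes the average over the design times in bin $l$, and $\widehat\rho_{[l]}$ is the pooled empirical measure of that bin. Let $\mathsf k$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $\mathsf k_\eps=\eps^{-m}\mathsf k(\cdot/\eps)$ and
\begin{equation}\label{eq:est}
 \widehat g\in\argmin_{g'\in\mathcal G}\ \max_{l\le L}\bigl\|\mathsf k_\eps*(\widehat\rho_{[l]}-\rho^{g'}_{[l]})\bigr\|_{H^2(\R^m)},
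 \qquad \eps=N^{-1/(2\beta+m+4)} .
\end{equation}

\begin{theorem}[Minimax sampled rate]\label{thm:sampled}
For all $R,\kappa>0$ there is an $L$, independent of $n$ and $K$, such that every design that $\nu$-covers the bins satisfies
\[
 \sup_{g\in\mathcal G_\kappa}\E_g\|\widehat g-g\|^2_{L^2(dx)}\lesssim(nK)^{-2\beta/(2\beta+m+4)} .
\]
If $\kappa<\kappa(0)$, then for every design
\[
 \inf_{\widehat h}\ \sup_{h\in\mathcal G_\kappa\cap\mathcal F_m^{\beta/2}(R)}\E_h\|\widehat h-h\|^2_{L^2(\rho_\star)}\gtrsim(nK)^{-2\beta/(2\beta+m+4)} .
\]
\end{theorem}

The proof is in App.~\ref{app:sampled}. Since $\rho_\star$ is bounded and orthogonal projection is a contraction, the two bounds give the minimax rate both for the drift and for its solenoidal part. At $\beta=2s$, the exponent is that of Thm.~\ref{thm:rate}. The quadrature floor of the trapezoidal estimator of \citet{nm2026} can thus be avoided on this class, at the cost of solving the forward equation within the fit.

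\section{Discussion}

Recovering circulation from snapshots is locally an inverse problem of order two, and a bounded number of observation times suffices for the optimal rate. On the whole space the tails matter as well. For a generic expanding reference, having at most $m-2$ slices after the anchor forces at least logarithmic risk, whereas $2m+2$ well-placed ones give the best rate possible for any design.

Several cases remain open. We do not settle the designs between these two counts, or find the sharp rate for references with $\Sigma_t-I$ indefinite at every $t\ne t_\star$. The constants in Thm.~\ref{thm:stable} may be large. Thm.~\ref{thm:sampled} assumes that the drift is known outside a compact set, and its rank condition fails at the mean of a centered reference. We make no claim that \eqref{eq:est} can be computed efficiently.

\appendix

\section{Hypothesis ledger}

Each result is proved under the hypotheses listed. None uses an assumption on the spectrum of an information operator.

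\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
claim & reference & design\\
\midrule
Thm.~\ref{thm:stable} & rich, with an admissible time & one time in each of $r+3$ intervals\\
Thm.~\ref{thm:rate}(i) & centered & arbitrary\\
Thm.~\ref{thm:rate}(ii) & as in Thm.~\ref{thm:stable}, with $\Sigma_{t_\circ}\succ I$ & covers those intervals\\
Thm.~\ref{thm:log}(i) & centered, expanding & fixed; anchor and at most $m-2$ later times\\
Thm.~\ref{thm:log}(ii) & as in Thm.~\ref{thm:stable}, with $\Sigma_{t_\circ}\succ I/2$ & covers those intervals\\
Thm.~\ref{thm:sampled}, upper & any; truth in $\mathcal G_\kappa$ & covers $L$ bins\\
Thm.~\ref{thm:sampled}, lower & $\kappa(0)>\kappa$ & arbitrary\\
\bottomrule
\end{tabular}
\end{center}

\section{Gaussian calculus}\label{app:gauss}

\emph{Sobolev scale.} For a centered Gaussian $\omega$, the operator $\partial_i$ lowers the chaos degree by one, and $x_i$ is the sum of a raising and a lowering operator. Each has norm $O(\sqrt{1+q})$ on the $q$-th chaos. Hence $\partial_i$ and $x_i$ lose one order in the scale $\|\cdot\|_{a,\omega}$. It follows that $\A_t$ and its time derivatives lose one order, while $\mathcal L_t$ and its time derivatives lose two. For integers $k\ge0$, $\|f\|_{k,\omega}^2\asymp\sum_{j\le k}\|\nabla^jf\|^2_{L^2(\omega)}$, and $\|\cdot\|_{-k,\omega}$ is the dual norm. By translation and compactness, these bounds hold uniformly for $\omega=\bar\rho_t$, $t\le T$.

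\emph{Energy.} If a curve of polynomials solves $\dot z=\mathcal L_tz+e_t$, integration by parts gives
\[
 \frac d{dt}\int z^2\bar\rho_t=-2\int\nabla z^\top D\nabla z\,\bar\rho_t+2\int ze\,\bar\rho_t .
\]
When $z_0=0$, the inequalities of Young and Gronwall yield
\begin{equation}\label{eq:energy}
 \|z_t\|_{0,\bar\rho_t}^2+\int_0^t\|z_\tau\|^2_{1,\bar\rho_\tau}d\tau\le C\int_0^t\|e_\tau\|^2_{-1,\bar\rho_\tau}d\tau .
\end{equation}
In particular,
\begin{equation}\label{eq:forward}
 \|u_t\|^2_{L^2(\bar\rho_t)}\le C\int_0^t\|g\|^2_{L^2(\bar\rho_\tau)}d\tau .
\end{equation}
The measure defining $\mathcal D$ has exponential moments, so polynomials are dense in $\mathcal D$, and \eqref{eq:forward} defines $u_t$ there.

\emph{Duality.} Let $P_\tau$ be the Markov semigroup of the reference. For polynomial $\varphi$, Duhamel's formula for $\bar\rho_tu_t$ reads
\begin{equation}\label{eq:dual}
 \langle u_t,\varphi\rangle_{\bar\rho_t}=\int_0^t\langle g,\nabla P_{t-\tau}\varphi\rangle_{\bar\rho_\tau}d\tau .
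\end{equation}
The kernel of $P_\tau$ is Gaussian with covariance comparable to $\tau I$. Differentiating it and applying Cauchy--Schwarz gives $|\nabla^kP_\tau\varphi|^2\le C\tau^{-k}P_\tau(\varphi^2)$. Therefore
\begin{equation}\label{eq:smooth}
 \|\nabla^kP_{t-\tau}\varphi\|_{L^2(\bar\rho_\tau)}\le C(t-\tau)^{-k/2}\|\varphi\|_{L^2(\bar\rho_t)} .
\end{equation}

\emph{Pointwise bounds.} Let $\Psi_\alpha$ be the orthonormal Hermite polynomials of $\rho_\star$. Mehler's formula states that, for $0<\lambda<1$ and $z\in\C^m$,
\[
 \sum_\alpha\lambda^{|\alpha|}|\Psi_\alpha(z)|^2=\mathcal K_\lambda(z):=(1-\lambda^2)^{-m/2}\exp\Bigl(\frac{\lambda|\operatorname{Re}z|^2}{1+\lambda}+\frac{\lambda|\operatorname{Im}z|^2}{1-\lambda}\Bigr).
\]
Let $\{\phi_i\}$ be an orthonormal family in $L^2(\rho_\star;\R^m)$ of polynomial fields of degree at most $Q$, with $Q\ge2$. Bessel's inequality and $\partial_j\Psi_\alpha=\sqrt{\alpha_j}\,\Psi_{\alpha-e_j}$ give
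\begin{equation}\label{eq:mehler}
 \sum_i|\nabla^k\phi_i(z)|^2\le C_kQ^k\lambda^{-Q}\mathcal K_\lambda(z).
\end{equation}
Taking $\lambda=1-1/Q$ and using $\lambda/(1+\lambda)\le1/2$, we obtain
\begin{equation}\label{eq:local}
 \sum_i|\nabla^k\phi_i(x)|^2\rho_\star(x)\le C_kQ^{k+m/2}\qquad(x\in\R^m).
\end{equation}

\section{Proofs for Section~\ref{sec:ident}}\label{app:ident}

\subsection{Richness}

\begin{proof}[Proof of Prop.~\ref{prop:generic}]
A tuple fails to be rich exactly when $e^\top M_jz=0$ for all $j$, for some nonzero $e,z\in\C^m$. Such tuples form an algebraic set, since projection along a product of projective spaces is a closed map in the Zariski topology. In particular, richness is an open condition. As $\Xi_t$ is analytic near $[0,T]$, the first assertion follows.

Richness is unchanged by congruence and by rescaling the matrices. The derivatives $\partial_t^j\Sigma_t^{-1}|_{t=0}$ are rational in $(A,\Sigma_0)$, and a linear change of variables takes any $D$ to any other. It is therefore enough to give one example.

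Take $D=-A=\operatorname{diag}(1,\dots,m)$ and $\Sigma_t=I+\delta v_tv_t^\top$, where $v_t=(e^{-t},\dots,e^{-mt})^\top$. Then $\partial_t^j\Sigma_t^{-1}=-\delta\,\partial_t^j(v_tv_t^\top)+O(\delta^2)$ for $j\ge1$. For $e,z\ne0$, the function $(e^\top v_t)(v_t^\top z)$ is a nonzero combination of the $2m-1$ exponentials $\exp(-kt)$, $2\le k\le2m$. By the Vandermonde determinant, its derivatives of orders $1,\dots,2m-1$ cannot all vanish at $t=0$. Openness finishes the proof for small $\delta>0$.
\end{proof}

The example is the classical transitive space of Hankel or Toeplitz matrices \citep[see][]{davidson2008}.

\subsection{Regularity in time}

The reference is now centered, so $\mathcal L_tz=\tr(D\nabla^2z)-B_tx\cdot\nabla z$ with $B_t=A+2D\Sigma_t^{-1}$. Note that $B_t\Sigma_t+\Sigma_tB_t^\top-D=\dot\Sigma_t+D$. For small $\eta$, admissibility therefore provides an arbitrarily short interval $[a,b]$ around $t_\circ$ on which
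\begin{equation}\label{eq:window}
 B_t\Omega+\Omega B_t^\top-D\succ0,\qquad \Omega\prec\Sigma_t\prec2\Omega .
\end{equation}
In particular $\omega\le C\bar\rho_t$ there. Fix $a<a'<a''<b$ and set $I_0=[a,a']$. In the rest of this appendix, $\|\cdot\|_k=\|\cdot\|_{k,\omega}$, the field $g$ is polynomial, and
\[
 f_t:=\A_tg=\A_\star g-g\cdot\Xi_tx .
\]
Superscripts in parentheses denote time derivatives.

\begin{lemma}\label{lem:time}
For $\tau_0\in I_0$ and $p\ge0$,
\[
 \sup_{a''\le t\le b}\|u_t^{(p)}\|_{-2}\le C_pE,\qquad
 E:=\|u_{\tau_0}\|_0+\max_{j\le p+1}\sup_{a\le t\le b}\|f^{(j)}_t\|_{-4} .
\]
\end{lemma}

\begin{proof}
For a polynomial $z$, put $v=z\sqrt\omega$ and $y=\Omega^{-1}x$. Then $\sqrt\omega\,\nabla z=\nabla v+yv/2$, and integration by parts gives
\[
 \langle\mathcal L_tz,z\rangle_0=-\int\nabla v^\top D\nabla v-\frac14\int v^2\,y^\top(B_t\Omega+\Omega B_t^\top-D)y+\frac{\tr B_t}2\int v^2 .
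\]
By \eqref{eq:window}, this is at most $-c\|z\|_1^2+C\|z\|_0^2$.

As \citet{nm2026} observed, $\mathcal L_t$ maps chaos $q$ into chaoses $q$ and $q-2$. Let $\Lambda$ multiply chaos $q$ by $(1+q)^{1/2}$. On chaos $q$, the operator $\Lambda^{-3}\mathcal L_t\Lambda^3-\mathcal L_t$ equals the lowering part of $\mathcal L_t$ times a factor $O(1/q)$. It is therefore bounded on $L^2(\omega)$, and
\[
 \langle\mathcal L_tz,z\rangle_{-3}\le-c\|z\|_{-2}^2+C\|z\|_{-3}^2 .
\]
Also $|\langle e,z\rangle_{-3}|\le\|e\|_{-4}\|z\|_{-2}$. By Gronwall's inequality, polynomial solutions of $\dot z=\mathcal L_tz+e$ on $[\tau,b]\subset[a,b]$ satisfy
\begin{equation}\label{eq:maxreg}
 \int_\tau^b\|z_t\|_{-2}^2dt\le C\|z_\tau\|_{-3}^2+C\int_\tau^b\|e_t\|_{-4}^2dt .
\end{equation}

Choose $a'=a_0<a_1<\dots<a_{p+1}=a''$. We claim that $\int_{a_j}^b\|u^{(j)}\|_{-2}^2\le CE^2$ for $j\le p+1$. For $j=0$, apply \eqref{eq:maxreg} from $\tau_0$. Suppose the claim holds below $j$. Differentiating \eqref{eq:tangent} $j-1$ times gives $\int_{a_{j-1}}^b\|u^{(j)}\|_{-4}^2\le CE^2$. Take a smooth $\zeta(t)$ that vanishes at $a_{j-1}$ and equals one on $[a_j,b]$. Then $z=\zeta u^{(j)}$ solves $\dot z=\mathcal L_tz+e$ with
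\[
 e=\dot\zeta u^{(j)}+\zeta\sum_{i<j}\binom ji\mathcal L_t^{(j-i)}u^{(i)}-\zeta f^{(j)} .
\]
Every term is controlled in $L^2([a_{j-1},b];\|\cdot\|_{-4})$, so \eqref{eq:maxreg} proves the claim. The cases $j=p,p+1$ and the Sobolev inequality in time give the lemma.
\end{proof}

\subsection{A rich tuple controls every contrast}

For a real rich tuple and $x\ne0$, define
\begin{equation}\label{eq:frame}
 c_j(x):=\Bigl(\sum_iM_ixx^\top M_i\Bigr)^{-1}M_jx,\qquad\text{so that}\qquad g=\sum_j(g\cdot M_jx)\,c_j .
\end{equation}
Each $c_j$ is smooth away from zero and homogeneous of degree $-1$. Thus $|\nabla^kc_j|\le C_k|x|^{-1-k}$, uniformly over compact sets of rich tuples.

\begin{lemma}\label{lem:divide}
Let $(M_j)$ range over a compact set of real rich tuples and $\tau_1$ over $[a,b]$. Put
\[
 [g]:=\|f_{\tau_1}\|_{-2}+\sum_j\|g\cdot M_jx\|_{-2}.
\]
Then $\sup_{0\le t\le T}\|f^{(k)}_t\|_{-4}\le C_k[g]$ for every $k\ge0$.
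\end{lemma}

\begin{proof}
Since $f_t=f_{\tau_1}-g\cdot(\Xi_t-\Xi_{\tau_1})x$, it suffices to prove $\|g\cdot Mx\|_{-4}\le C[g]$ for symmetric $M$ of norm one.

If $m=2$, the $M_j$ span all symmetric matrices. Otherwise they would lie in the span of two matrices $M',M''$, and the quadratic form $\det[M'z,M''z]$ has a nonzero complex root, contradicting richness. The bound follows.

For $m\ge3$, put $b_j=c_j\cdot Mx$, so that $|\nabla^kb_j|\le C|x|^{-k}$. By \eqref{eq:frame}, for smooth $\varphi$,
\[
 |\langle g\cdot Mx,\varphi\rangle_0|\le[g]\max_j\|b_j\varphi\|_2 .
\]
We need to bound the left side by $C[g]\|\varphi\|_4$. Multiplication by $b_j$ causes no difficulty outside the unit ball.

If $m\ge5$, use the Hardy--Rellich inequality
\[
 \int\bigl(|x|^{-4}\varphi^2+|x|^{-2}|\nabla\varphi|^2\bigr)dx\le C\int|\nabla^2\varphi|^2dx\qquad(\varphi\in C_c^\infty).
\]
After a cutoff, it gives $\|b_j\varphi\|_2\le C\|\varphi\|_2$.

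If $m\in\{3,4\}$, Sobolev embedding bounds the $C^1$ norm of $\varphi$ on the unit ball by $C\|\varphi\|_4$. When $\varphi(0)=0$, the derivatives of $b_j\varphi$ up to order two are bounded there by $C(|x|^{-1}\|\varphi\|_4+|\nabla^2\varphi|)$. This is square integrable, so $\|b_j\varphi\|_2\le C\|\varphi\|_4$. A general $\varphi$ is reduced to this case by subtracting $O(\|\varphi\|_4)$ times $\varphi_0:=\bar\rho_{\tau_1}/\omega$. Because $\Sigma_{\tau_1}\prec2\Omega$, polynomial multiples of $\varphi_0$ have finite norms of every order. Finally, integration by parts against $\bar\rho_{\tau_1}$ gives
\[
 |\langle g\cdot Mx,\varphi_0\rangle_0|=\tfrac12|\langle f_{\tau_1},(x^\top Mx)\varphi_0\rangle_0|\le C\|f_{\tau_1}\|_{-2}.\qedhere
\]
\end{proof}

\subsection{Absorbing the time derivative}

\begin{proof}[Proof of Thm.~\ref{thm:stable}]
By Prop.~\ref{prop:generic}, choose $\tau\in(a'',b)$ at which the derivative tuple is rich. For small $\delta>0$, let
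\[
 I_l=[\tau+(2l-1)\delta,\ \tau+2l\delta],\qquad 1\le l\le r+2 .
\]
As $\delta\to0$, we have $M_j\to\Xi_\tau^{(j)}/j!$ uniformly in the choice of nodes. The tuples thus lie in a compact set of rich tuples independent of $\delta$. The constants below are also independent of $\delta$.

Put $U=\max_{0\le l\le r+2}\|u_{\tau_l}\|_0$. Lemmas~\ref{lem:time} and~\ref{lem:divide} give
\[
 H:=\sup_{a''\le t\le b}\|u_t^{(r+2)}\|_{-2}\le C(U+[g]).
\]
Fix $l\ge1$ and consider the Taylor polynomial of $u$ of degree $r+1$ at $\tau_l$. At the $r+2$ nodes $\tau_1,\dots,\tau_{r+2}$, its $\|\cdot\|_{-2}$ norm is at most $U+C\delta^{r+2}H$. These nodes are $\delta$-separated and lie in an interval of length $C\delta$. Differentiating the Lagrange interpolation formula therefore gives
\[
 \|\dot u_{\tau_l}\|_{-2}\le C\delta^{-1}U+C\delta^{r+1}H .
\]
By \eqref{eq:tangent}, $f_{\tau_l}=\mathcal L_{\tau_l}u_{\tau_l}-\dot u_{\tau_l}$ obeys the same bound. Since $g\cdot M_jx=-f[\tau_1,\dots,\tau_{j+1}]$ and $j\le r$,
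\[
 [g]\le C\delta^{-r}\max_{l\ge1}\|f_{\tau_l}\|_{-2}\le C\delta^{-r-1}U+C\delta\,[g].
\]
Fix $\delta$ with $C\delta\le1/2$. Then $[g]\le C'U$. Lemma~\ref{lem:divide} at $t=t_\star$ and the bound $\omega\le C\bar\rho_{\tau_l}$ give \eqref{eq:stable} for polynomials.

Both sides are continuous on $\mathcal D$, because $\omega\le C\int_0^T\bar\rho_t\,dt$. The estimate therefore extends by density, and injectivity follows from \eqref{eq:frame}.
\end{proof}

\section{Upper bounds in the tangent experiment}\label{app:upper}

We prove the upper bounds of Thms.~\ref{thm:rate}(ii) and~\ref{thm:log}(ii) together. Inner products and unlabelled norms are in $L^2(\rho_\star)$. Write $\ell_Q=\log Q$ if $m=2$ and $\ell_Q=1$ otherwise.

\subsection{Test fields that ignore the nuisance}

Let $\{\phi_i\}$ be an orthonormal basis of the solenoidal polynomial fields of degree less than $Q$, and let $\Pi$ project onto their span. Let $\chi(x)=\chi_1(x/\eps)$, where $0\le\chi_1\le1$ is smooth, vanishes for $|x|\le1$, and equals one for $|x|\ge2$. Take $\eps=c_0Q^{-1/2}$. For $\phi$ in the range of $\Pi$, \eqref{eq:local} gives
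\[
 \langle(1-\chi)\phi,\phi\rangle\le Cc_0^m\|\phi\|^2 .
\]
Fix $c_0$ so small that $\mathsf T:=\Pi\chi\Pi\succeq\frac12$ on that range.

Let $\mathsf H=-\A_\star\nabla$, which multiplies chaos $q$ by $q$. The function $\A_\star(\chi\phi_i)=\nabla\chi\cdot\phi_i$ is smooth, compactly supported and of mean zero. Define
\[
 \psi_i:=\mathsf H^{-1}(\nabla\chi\cdot\phi_i)=\int_0^\infty e^{-t\mathsf H}(\nabla\chi\cdot\phi_i)\,dt .
\]
The identity $\nabla^ke^{-t\mathsf H}=e^{-kt}e^{-t\mathsf H}\nabla^k$ gives
\begin{equation}\label{eq:psisup}
 \|\nabla^k\psi_i\|_\infty\le\|\nabla^k(\nabla\chi\cdot\phi_i)\|_\infty\qquad(k\ge1).
\end{equation}
The field $\chi\phi_i+\nabla\psi_i$ is solenoidal, so it is orthogonal to $g-h$. For any choice of nodes in Thm.~\ref{thm:stable}, \eqref{eq:frame} now yields
\begin{equation}\label{eq:functional}
 \langle h,\chi\phi_i\rangle=\langle g,\chi\phi_i+\nabla\psi_i\rangle
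 =\sum_j\langle g\cdot M_jx,\ \chi c_j\cdot\phi_i\rangle-\langle\A_\star g,\psi_i\rangle .
\end{equation}

\subsection{The estimator}

Put $w=(1+|x|)^8\rho_\star/\omega$. Since $\langle f,\varphi\rangle=\langle f,\varphi\rho_\star/\omega\rangle_\omega$, for $k\le4$ we have
\[
 |\langle f,\varphi\rangle|^2\le C\|f\|_{-k,\omega}^2\sum_{j\le k}\int|\nabla^j\varphi|^2w\rho_\star .
\]
In each interval $I_l$, choose the design time at which $\|u_t\|_{L^2(\bar\rho_t)}$ is smallest. Then \eqref{eq:stable}, \eqref{eq:functional} and the covering condition give
\begin{equation}\label{eq:bounded}
 |\langle h,\chi\phi_i\rangle|^2\le\frac{v_i}K\sum_{k=1}^K\|u_{t_k}\|^2_{L^2(\bar\rho_{t_k})},
\end{equation}
where
\begin{equation}\label{eq:vi}
 v_i:=C\sum_{j\le2}Q^{2-j}\int_{|x|\ge\eps}\frac{|\nabla^j\phi_i|^2}{|x|^2}\,w\rho_\star+C\sum_{j\le4}\int|\nabla^j\psi_i|^2w\rho_\star .
\end{equation}
The chosen times depend on $g$, but $v_i$ does not, because all bounds are uniform in the nodes.

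By \eqref{eq:bounded} and the Riesz representation theorem, there are $a_{ik}\in L^2(\bar\rho_{t_k})$ such that
\[
 \langle h,\chi\phi_i\rangle=\sum_k\langle u_{t_k},a_{ik}\rangle_{\bar\rho_{t_k}}\quad\text{for all }g\in\mathcal D,
 \qquad \sum_k\|a_{ik}\|^2_{L^2(\bar\rho_{t_k})}\le\frac{v_i}K .
\]
Set $\widehat h:=\mathsf T^{-1}\sum_i\bigl(\sum_kY_k(a_{ik})\bigr)\phi_i$. Its mean is $\Pi h+\mathsf T^{-1}\Pi\chi(h-\Pi h)$, so its bias has norm at most $3\|h-\Pi h\|$. Whatever the gradient part of $g$,
\begin{equation}\label{eq:risk}
 \E\|\widehat h-h\|^2\le9R^2Q^{-2s}+\frac4N\sum_iv_i .
\end{equation}

\subsection{Summing the variances}

\emph{The case $\Omega\succ I$.} Here $w\le Ce^{-c|x|^2}$. By \eqref{eq:local}, the first terms in \eqref{eq:vi} sum to at most
\[
 CQ^{2+m/2}\int_{|x|\ge\eps}|x|^{-2}e^{-c|x|^2}dx\le CQ^{2+m/2}\ell_Q .
\]
The second terms sum to at most
\[
 C\sum_i\|\psi_i\|_{4,\rho_\star}^2\le C\sum_i\|\nabla\chi\cdot\phi_i\|^2_{2,\rho_\star}\le C\eps^mQ^{3+m/2}\le CQ^3,
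\]
which is of no larger order because $m\ge2$. Choose $Q$ so that
\begin{equation}\label{eq:cutoff}
 Q^{2s+2+m/2}\ell_Q\asymp N .
\end{equation}
Then \eqref{eq:risk} is of order $Q^{-2s}\asymp\mathfrak r(N)$. This is the upper bound in Thm.~\ref{thm:rate}(ii).

\emph{The case $\Omega\succ I/2$.} Here $w\rho_\star\le Ce^{-c|x|^2}$ for some $c\in(0,1)$. Apply \eqref{eq:mehler} with $\lambda=c/2$ to the first terms in \eqref{eq:vi}; their sum is at most $e^{CQ}$. The sum of the second terms is polynomial in $Q$. This follows from \eqref{eq:psisup}, \eqref{eq:local}, and the bound $|\psi_i(x)|\le C(1+|x|)\|\nabla\psi_i\|_\infty$, which holds because $\psi_i$ has mean zero. Taking $Q$ to be a small multiple of $\log N$ in \eqref{eq:risk} proves Thm.~\ref{thm:log}(ii).\qed

\section{Lower bounds in the tangent experiment}\label{app:lower}

We use two standard reductions \citep[Ch.~2]{tsybakov2009}. Let $\gamma_1,\dots,\gamma_p$ be orthogonal in $L^2(\rho_\star)$, with norms of order one.
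\begin{itemize}
\item \emph{Assouad.} If the laws indexed by $\sum_j\pm\theta_j\gamma_j$ have Kullback--Leibler (KL) divergence at most one whenever they differ in one sign, the minimax squared risk is $\gtrsim\sum_j\theta_j^2$.
\item \emph{Fano.} If $p$ is large and all laws indexed by $\theta\sum_{j\in S}\gamma_j$ have KL divergence at most $c_1p$ from the law with $S=\emptyset$, for a small absolute constant $c_1$, the risk is $\gtrsim p\theta^2$.
\end{itemize}

\subsection{Small vortices lose two derivatives}

Fix a nonzero smooth divergence-free field $\Theta$ supported in the open unit ball. For $\eps\le1$ and $2\eps$-separated points $x_j$ in a fixed bounded set, put
\[
 \gamma_j(x):=\rho_\star(x)^{-1}\eps^{-m/2}(\partial_1^5\Theta)\Bigl(\frac{x-x_j}\eps\Bigr).
\]
These fields are $\rho_\star$-solenoidal, have disjoint supports, and have norms of order one. For $h=\sum_j\theta_j\gamma_j$ and every $a\ge0$,
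\begin{equation}\label{eq:bumpnorm}
 \|h\|^2_{a,\rho_\star}\le C_a\eps^{-2a}\sum_j\theta_j^2 .
\end{equation}
For integer $a$ this follows by differentiation, and H\"older's inequality on the chaos expansion gives the other values.

\begin{lemma}\label{lem:vortex}
For any reference, centered or not, let $b_t:=\nabla\log(\bar\rho_t/\rho_\star)$. The tangent density of $g=\sum_j\theta_j\gamma_j$ satisfies
\[
 \sup_{t\le T}\|u_t\|_{L^2(\bar\rho_t)}\le C\eps^2\Gamma,\qquad
 \Gamma^2:=\sum_j\theta_j^2\Bigl(\eps^2+\sup_{t\le T}|b_t(x_j)|^2\Bigr).
\]
\end{lemma}

\begin{proof}
Since $g$ is solenoidal, $\A_\tau g=g\cdot b_\tau$. For an affine field $b$,
\[
 (\partial_1^5\Theta)\cdot b=\partial_1^4\bigl(\partial_1\Theta\cdot b-4\,\Theta\cdot\partial_1b\bigr).
\]
Apply this to $b(y)=b_\tau(x_j+\eps y)$ and sum over $j$. We obtain $\rho_\star\A_\tau g=\eps^4\partial_1^4G_\tau$, where $G_\tau$ and $\rho_\star\A_\tau g$ are both supported in a fixed ball and both have $L^2(dx)$ norm at most $C\Gamma$.

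Let $\varphi$ be a polynomial of norm one in $L^2(\bar\rho_t)$. The integrand in \eqref{eq:dual} equals
\[
 -\int(\rho_\star\A_\tau g)\,\frac{\bar\rho_\tau}{\rho_\star}\,P_{t-\tau}\varphi\,dx .
\]
Estimate it by \eqref{eq:smooth}, once directly and once after four integrations by parts. It is at most $C\Gamma\min\{1,\eps^4(t-\tau)^{-2}\}$ in absolute value. The integral of this minimum over $\tau<t$ is at most $2\eps^2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:rate}(i)]
Take $Q$ as in \eqref{eq:cutoff} and $\eps=Q^{-1/2}$. Let $x_j$ range over the nonzero points of $2\eps\mathbb Z^m$ in the unit ball, and set
\[
 \theta_j=\frac c{\sqrt N\,\eps^2|x_j|} .
\]
Since $\sum_j|x_j|^{-2}\asymp\eps^{-m}\ell_Q$,
\[
 \sum_j\theta_j^2\asymp c^2Q^{2+m/2}\ell_Q/N\asymp c^2Q^{-2s}.
\]
By \eqref{eq:bumpnorm} with $a=2s$, every field $\sum_j\pm\theta_j\gamma_j$ lies in $\mathcal F_m^s(R)$ when $c$ is small.

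For a centered reference, $|b_t(x_j)|\le C|x_j|$. By Lemma~\ref{lem:vortex}, changing the $j$-th sign in \eqref{eq:exp} gives KL divergence at most $CN\eps^4\theta_j^2|x_j|^2=Cc^2$. Assouad's bound now gives $\mathfrak R\gtrsim Q^{-2s}\asymp\mathfrak r(N)$.
\end{proof}

\subsection{Fields hidden in the tails}

\begin{proof}[Proof of Thm.~\ref{thm:log}(i)]
We construct a polynomial field that the slices from $t_\star$ onward do not see and that the earlier slices barely reach. Unlabelled norms are in $L^2(\rho_\star)$.

\emph{Step 1: at high degree, a field invisible at the anchor is mostly solenoidal.}
For $t\le t_\star$, expansion gives $\bar\rho_t\le C\rho_\star$. Hence, for polynomial $g$, both $f_t=\A_tg$ and $\dot f_t$ have $\|\cdot\|_{-1,\bar\rho_t}$ norm at most $C\|g\|$. By \eqref{eq:energy} and \eqref{eq:tangent},
\[
 \int_0^{t_\star}\bigl(\|u_t\|^2_{1,\bar\rho_t}+\|\dot u_t\|^2_{-1,\bar\rho_t}\bigr)dt\le C\|g\|^2 .
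\]
Apply \eqref{eq:energy} again to $z=t\dot u$, whose forcing is $\dot u+t\dot{\mathcal L}_tu-t\dot f$. This yields $\|\dot u_{t_\star}\|\le C_1\|g\|$, with $C_1$ independent of the degree of $g$.

If $u_{t_\star}=0$, then $\A_\star g=-\dot u_{t_\star}$. Write $g=h+\nabla\psi$, so that $\A_\star g=-\mathsf H\psi$. If $g$ is also orthogonal to all fields of degree less than $q_0$, then $\psi$ has no component in chaoses $1,\dots,q_0$. Thus
\[
 \|\nabla\psi\|^2=\langle\mathsf H\psi,\psi\rangle\le\|\mathsf H\psi\|^2/q_0\le C_1^2\|g\|^2/q_0 .
\]
Fix $q_0\ge2C_1^2$. Then $\|h\|^2\ge\|g\|^2/2$.

\emph{Step 2: counting dimensions.}
The polynomial fields of degree at most $Q$ form a space of dimension $(m+o(1))Q^m/m!$. Impose three sets of linear conditions.
\begin{itemize}
\item Require $u_{t_k}=0$ for each $t_k\ge t_\star$. As $\deg u_t\le Q+1$, these are at most $(m-1+o(1))Q^m/m!$ conditions.
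\item Require all derivatives of $g$ of order less than $Q/2$ to vanish at zero. These are $(m2^{-m}+o(1))Q^m/m!$ conditions.
\item Require orthogonality to the fields of degree less than $q_0$. These are $O(1)$ conditions.
\end{itemize}
Since $m2^{-m}<1$, there is a solution with $\|g\|=1$ for every large $Q$. By Step~1, $\|h\|^2\ge1/2$.

\emph{Step 3: the earlier slices carry exponentially little information.}
By \eqref{eq:mehler} with $\lambda=1/2$, we have $|g(z)|\le e^{CQ}$ on the complex ball of radius $\sqrt Q$. The Schwarz lemma on complex lines through zero gives, for $0<\vartheta<1$,
\[
 |g(x)|\le\vartheta^{Q/2}e^{CQ}\qquad(|x|\le\vartheta\sqrt Q).
\]
Fix $\vartheta$ so that the right side is at most $e^{-Q}$.

Up to the last design time before $t_\star$, if there is one, expansion gives $\bar\rho_t\le Ce^{-c|x|^2}\rho_\star$. For $t_k<t_\star$, \eqref{eq:forward} therefore yields
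\[
 \|u_{t_k}\|^2_{L^2(\bar\rho_{t_k})}\le C\int|g|^2e^{-c|x|^2}\rho_\star\le C\bigl(e^{-2Q}+e^{-c\vartheta^2Q}\bigr)\le Ce^{-c'Q}.
\]

\emph{Step 4: two hypotheses.}
The solenoidal parts of $\pm R(Q+2)^{-s}g$ lie in $\mathcal F_m^s(R)$, at squared distance at least $2R^2(Q+2)^{-2s}$. The two laws have KL divergence at most $Cne^{-c'Q}$. This is at most one when $Q$ is a large multiple of $\log n$. Le Cam's two-point bound gives $\mathfrak R\gtrsim(\log n)^{-2s}$.
\end{proof}

\section{Proofs for Section~\ref{sec:sampled}}\label{app:sampled}

Function spaces here use Lebesgue measure unless a weight is shown. Constants are uniform over $\mathcal G$, and are independent of $L$ until $L$ is fixed.

\subsection{Forward estimates}

Let $S_t$ be the Fokker--Planck semigroup of $\bar F+g'$, where $g'\in\mathcal G$. For $0<t\le T$ and $p\in\{2,\infty\}$,
\begin{equation}\label{eq:semi}
 \|S_t\|_{L^p\to L^p}\le C,\qquad\|S_t\nabla\cdot{}\|_{L^p\to L^p}\le Ct^{-1/2}.
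\end{equation}
For the reference semigroup $\bar S_t$, this follows from its Gaussian kernel. For $S_t$, iterate $S_t=\bar S_t-\int_0^t\bar S_{t-\tau}\nabla\!\cdot(g'S_\tau)\,d\tau$. The $j$-th term gains a factor at most $C^j/\Gamma((j+1)/2)$, so the series converges. In particular, the densities $\rho^g_t$ are uniformly bounded.

We also use local boundedness and the interior Schauder estimate \citep[Chs.~III--IV]{lsu1968}. Let $v$ be a weak solution of $\partial_tv=\nabla\!\cdot(D\nabla v-Fv)$ on a cylinder, with time-independent $F\in C^\beta$ and noninteger $\beta>1$. On a smaller cylinder away from the parabolic boundary, $\sup_t\|v_t\|_{C^{\beta+1}}+\|\partial_tv\|_\infty$ is bounded by a constant times the $L^2$ norm of $v$ on the larger one. Since $\partial_tv$ solves the same equation, this estimate can be iterated. Together with \eqref{eq:semi}, it gives, for every ball $B$, every $t'>0$ and every $j\ge0$,
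\begin{equation}\label{eq:schauder}
 \sup_{t'\le t\le T}\|\partial_t^jS_t\varphi\|_{C^{\beta+1}(B)}\le C\|\varphi\|_{L^2}.
\end{equation}

Fix $g,g'\in\mathcal G$, and write $d=g'-g$, $\rho=\rho^g$ and $v=\rho^{g'}-\rho^g$. Let $B$ be a ball containing the unit neighborhood of $\mathcal O$.

\begin{lemma}\label{lem:diff}
We have $\sup_{t\le T}\|v_t\|_{L^2}+\sup_{t\in J}\|\ddot v_t\|_{L^2(B)}\le C\|d\|_{L^2}$.
\end{lemma}

\begin{proof}
Duhamel's formula $v_t=-\int_0^tS_{t-\tau}\nabla\!\cdot(d\rho_\tau)\,d\tau$ and \eqref{eq:semi} give the first bound. For the second, restart at $t'=a/2$:
\[
 v_t=S_{t-t'}v_{t'}-\int_0^{t-t'}S_\tau\nabla\!\cdot(d\rho_{t-\tau})\,d\tau .
\]
Differentiating twice,
\[
 \ddot v_t=\partial_t^2S_{t-t'}v_{t'}-\partial_tS_{t-t'}\nabla\!\cdot(d\rho_{t'})-S_{t-t'}\nabla\!\cdot(d\dot\rho_{t'})-\int_0^{t-t'}S_\tau\nabla\!\cdot(d\ddot\rho_{t-\tau})\,d\tau .
\]
By \eqref{eq:schauder}, $\rho$, $\dot\rho$ and $\ddot\rho$ are bounded on $\mathcal O\times[t',T]$. Each term is now at most $C\|d\|_{L^2}$ in $L^2(B)$, by \eqref{eq:semi} and \eqref{eq:schauder}. For the second term, first factor $S_{t-t'}=S_{t-3a/4}S_{a/4}$.
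\end{proof}

Interpolating between the $L^2$ bound and \eqref{eq:schauder} shows that $\rho^g_t$ depends continuously on $g$ in $C^1(B)$, uniformly for $t\in J$. Thus $\kappa(g)$ is continuous on $\mathcal G$ in the supremum norm. The criterion in \eqref{eq:est} is continuous too, and $\mathcal G$ is compact in that norm, so a measurable minimizer exists.

\subsection{Upper bound}

Let $g\in\mathcal G_\kappa$, $g'\in\mathcal G$, $L\ge4$ and $\eps\le1$. Put $\Delta:=\max_l\|\mathsf k_\eps*v_{[l]}\|_{H^2}$. We prove that
\begin{equation}\label{eq:nonlin}
 \|d\|_{L^2}\le CL(\Delta+\eps^\beta)+CL^{-1}\|d\|_{L^2}.
\end{equation}

\emph{The time derivative.}
By \eqref{eq:schauder} and the vanishing moments of $\mathsf k$,
\[
 \|v_{[l]}\|_{H^1(B)}\le\Delta+C\eps^\beta .
\]
For $t\in J$, take its bin and a bin whose index differs by two. In either bin, Taylor's formula and Lemma~\ref{lem:diff} give
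\[
 v_{[l]}=v_t+(t_{[l]}-t)\dot v_t+O(L^{-2}\|d\|_{L^2})\quad\text{in }L^2(B).
\]
The two mean times differ by at least $|J|/L$. Subtracting the expansions,
\[
 \sup_{t\in J}\|\dot v_t\|_{L^2(B)}\le CL(\Delta+\eps^\beta)+CL^{-1}\|d\|_{L^2}.
\]

\emph{The equation.}
The difference of the two Fokker--Planck equations is
\[
 \nabla\!\cdot(d\rho_t)=\nabla\!\cdot\bigl(D\nabla v_t-(\bar F+g')v_t\bigr)-\dot v_t .
\]
Average over a bin and convolve with $\mathsf k_\eps$. By the preceding bounds, $\|\mathsf k_\eps*\nabla\!\cdot(d\rho_{[l]})\|_{L^2(\mathcal O)}$ is at most the right side of \eqref{eq:nonlin}.

\emph{A commutator.}
Uniformly on $\mathcal O$,
\begin{equation}\label{eq:comm}
 \mathsf k_\eps*\nabla\!\cdot(d\rho_{[l]})=\rho_{[l]}\,(\mathsf k_\eps*\nabla\!\cdot d)+d\cdot\nabla\rho_{[l]}+O(\eps^\beta).
\end{equation}
Indeed, $d\cdot\nabla\rho_{[l]}$ is bounded in $C^\beta$, so smoothing changes it by $O(\eps^\beta)$. The remaining error is
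\[
 \int\mathsf k_\eps(y)\,\bigl[\rho_{[l]}(x-y)-\rho_{[l]}(x)\bigr]\,(\nabla\!\cdot d)(x-y)\,dy .
\]
Up to $O(|y|^{\beta+1})$, the bracket is a polynomial in $y$ without constant term. Up to $O(|y|^{\beta-1})$, the last factor is a polynomial. Their product is thus $O(|y|^\beta)$ plus a polynomial of degree less than $\beta$ without constant term, which the kernel annihilates. This proves \eqref{eq:comm}.

\emph{Pointwise inversion.}
By \eqref{eq:schauder}, $V^g_t(x)$ is Lipschitz in $t\in J$, uniformly on $\mathcal O$. For large $L$, it follows that
\[
 \frac1L\sum_lV^g_{[l]}(x)V^g_{[l]}(x)^\top\succeq\frac\kappa2I .
\]
Apply this to the vector $(\mathsf k_\eps*\nabla\!\cdot d,\ d)(x)$, which does not depend on $l$. Using \eqref{eq:comm} and integrating over $\mathcal O$ gives \eqref{eq:nonlin}.

\emph{The risk.}
Fix $L$ large enough to absorb the last term of \eqref{eq:nonlin}, and take $g'=\widehat g$. By \eqref{eq:est},
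\[
 \Delta\le2\max_l\|\mathsf k_\eps*(\widehat\rho_{[l]}-\rho^g_{[l]})\|_{H^2}.
\]
Each $\widehat\rho_{[l]}$ averages at least $\nu N$ independent point masses and has mean $\rho^g_{[l]}$. Hence $\E\Delta^2\le4L\|\mathsf k_\eps\|_{H^2}^2/(\nu N)$, and
\[
 \E\|\widehat g-g\|_{L^2}^2\le C\bigl(N^{-1}\eps^{-m-4}+\eps^{2\beta}\bigr).
\]
The choice of $\eps$ in \eqref{eq:est} gives the upper bound of Thm.~\ref{thm:sampled}.

\subsection{Lower bound}

Keep the same $\eps$. Place $p\asymp\eps^{-m}$ of the vortices $\gamma_j$ in a ball inside $\mathcal O$, and consider
\[
 h=\theta\sum_{j\in S}\gamma_j,\qquad S\subset\{1,\dots,p\},\qquad\theta=c\,\eps^{\beta+m/2}.
\]
For small $c$, scaling and \eqref{eq:bumpnorm} put these fields in $\mathcal G\cap\mathcal F_m^{\beta/2}(R)$. Since $\|h\|_\infty\le C\eps^\beta$ and $\kappa<\kappa(0)$, they lie in $\mathcal G_\kappa$ for large $N$.

Put $U_t=\rho^h_t/\bar\rho_t-1$. As $h$ is bounded, Girsanov's theorem gives $\sup_t\|U_t\|_{L^2(\bar\rho_t)}<\infty$. For polynomial $\varphi$, It\^o's formula applied to $P_{t-\tau}\varphi(Z_\tau)$ gives
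\[
 \langle U_t,\varphi\rangle_{\bar\rho_t}=\int_0^t\langle(1+U_\tau)h,\nabla P_{t-\tau}\varphi\rangle_{\bar\rho_\tau}d\tau .
\]
Subtract \eqref{eq:dual} and use \eqref{eq:smooth} with $k=1$ to obtain
\[
 \sup_t\|U_t-u_t\|_{L^2(\bar\rho_t)}\le C\|h\|_\infty\sup_t\|U_t\|_{L^2(\bar\rho_t)} .
\]
For large $N$ the right side can be absorbed. Lemma~\ref{lem:vortex} then gives, uniformly in $t$,
\[
 \mathrm{KL}(\rho^h_t\,\|\,\bar\rho_t)\le\|U_t\|^2_{L^2(\bar\rho_t)}\le C\eps^4p\,\theta^2 .
\]
The whole sample therefore has KL divergence at most $CN\eps^4p\,\theta^2=Cc^2p$ from its law under the reference. For small $c$, Fano's bound gives risk $\gtrsim p\theta^2\asymp\eps^{2\beta}=N^{-2\beta/(2\beta+m+4)}$. This completes the proof of Thm.~\ref{thm:sampled}.\qed

\end{document}
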